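# The price of nested parameter sets of arbitrary shape in robust adaptive model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study robust adaptive model predictive control (RAMPC) schemes whose parameter sets are translated and scaled copies of a fixed convex body $\mathbb B\subset\mathbb R^p$. For recursive feasibility, each copy is required to lie in its predecessor. The *price* of $\mathbb B$ is the best factor by which such nested copies can track the smallest copy containing the non-falsified set, in the worst case over all data and with an enlarged initial set permitted. Hypercubes are known to have price one.

We first prove that the price is one exactly for the polytopes generated from points by products and joins. We then show that a moving average on a logarithmic scale achieves the factor $3.591\ldots$, the root of $b\ln b=b+1$, for every centrally symmetric shape. No smaller constant is valid for all such shapes in all dimensions. We also determine the optimal constant for every bound on the Minkowski asymmetry. Without such a bound, the largest price in dimension $p$ lies between $c\,p/\ln^2p$ and $(1+o(1))\,p/\ln p$.

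## I. Introduction

RAMPC maintains a set that contains the unknown parameters and plans against every element of it. Two requirements on this set are common. It should be *nested* in time, so that an accepted plan remains admissible. It should also have a *fixed shape*, so that the tube constants can be computed offline and only a center and a scalar change online.

Köhler, Kötting, Soloperto, Allgöwer and Müller [1] meet both requirements with hypercubes. Their update computes a smallest hypercube around the non-falsified set and shifts it into the previous one, without losing any non-falsified parameter. For hypercubes, nestedness therefore costs nothing. We ask:

*For which shapes is nestedness free, and how much can it cost for the others?*

### Related work

RAMPC schemes commonly obtain nestedness in one of three ways:

- a) by a special shape, such as the hypercube [1], [4];
- b) by rejecting each new ball that is not contained in the old one [2], [3], which can stop adaptation;
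- c) by giving up the fixed shape, using polytopes with separately updated facets [5]–[7] or intersections of past confidence sets [8], [9].

We are not aware of a published classification of the lossless shapes, or of a published sharp bound on the loss for general shapes.

In convex geometry, parallelotopes [10] and simplices [11] are characterized by intersection properties of their scaled copies. Our question leads to a larger class.

The closest online problem is nested convex body chasing [12], where a point must stay inside shrinking convex sets while moving little. Its optimal ratio is of order $\sqrt p$ for the $\ell_1$ and Euclidean norms, and of order $p$ for the maximum norm [13]. In our problem the center may leave the set. However, at *every* time, its remaining movement must be bounded by a multiple of the *current* radius.

### Contribution

The paper contains three results.

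1. The price is one if and only if $\mathbb B$ is built from points by products and joins (Theorem 1). These shapes admit an explicit lossless update.
2. Over all dimensions and all shapes of asymmetry at most $\sigma$, the supremum of the price is exactly $\min_{\lambda>1}(\lambda+\sigma)/\ln\lambda$ (Theorem 2). For symmetric shapes, this is $3.591\ldots$
3. Over all shapes in $\mathbb R^p$, the supremum is linear in $p$ up to logarithmic factors (Theorem 3). This holds even though the most asymmetric shape, the simplex, has price one.

Several tools are borrowed. Theorem 1 uses results of Zaslavsky [15] and Crapo [16], and its last step is a polytope version of Brylawski's characterization of series-parallel matroids [17]. The same polytopes appear in game theory as treeplexes [18]. The update in Theorem 2 averages randomly shifted geometric thresholds. This is a standard device, and it gives the same number $3.591\ldots$ in the minimum latency problem [14]. The matching lower bound uses the unit ball of a transportation-cost space [19].

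Section II defines the price, and Section III contains the main results. Section IV gives an example, and Section V concludes.

### Notation

A *shape* is a compact convex set $\mathbb B\subset\mathbb R^p$ with $0$ in its interior. Its gauge $\|\theta\|_{\mathbb B}:=\min\{\eta\ge0\mid\theta\in\eta\mathbb B\}$ is subadditive but need not be symmetric. A *copy* of $\mathbb B$ with radius $\eta\geq0$ is a set $\bar\theta\oplus\eta\mathbb B$, where $\oplus$ is the Minkowski sum.

We write $a_+=\max\{a,0\}$, $\mathbf 1$ for the vector of ones, $e_i$ for unit vectors, $\otimes$ for the Kronecker product, and $[\,\cdot\,]$ for the indicator of a statement. The first $k$ letters of a word $\omega$ form the prefix $\omega_{1:k}$.

## II. Setup and general theory

As in [1], consider
$$x_{t+1}=f(x_t,u_t)+G(x_t,u_t)\theta^*+d_t,\qquad d_t\in\mathbb D,$$
with unknown constant parameters $\theta^*\in\mathbb R^p$ and a compact convex set $\mathbb D$. We take the prior parameter set to be $\mathbb B$. The parameters that are not falsified at time $t$ then form nonempty compact convex sets
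$$\mathbb B=\Theta_0\supseteq\Theta_1\supseteq\cdots.$$
Any such sequence of sets is called a *data sequence*. Without nestedness, the best radius at time $t$ is $r(\Theta_t)$, where
$$r(K):=\min\{\eta\ge0\mid K\subseteq c\oplus\eta\mathbb B\text{ for some }c\}.$$

**Definition 1.** A *nested estimator* maps $\Theta_0,\dots,\Theta_t$ to a copy $S_t=\bar\theta_t\oplus\eta_t\mathbb B$ such that
$$\Theta_t\subseteq S_t,\qquad S_{t+1}\subseteq S_t,\qquad t\ge0.\tag{1}$$
It has *factor* $C$ if $\eta_t\le C\,r(\Theta_t)$ for all data sequences and all $t\ge0$. The *price* $\pi(\mathbb B)\geq1$ is the infimum of the achievable factors.

Condition (1) corresponds to [1, Ass. 4]. The estimator may use unlimited memory and computation, and $S_0$ may be larger than the prior. The price is invariant under invertible affine maps of $\mathbb B$. Comparing support functions gives
$$\bar\theta'\oplus\eta'\mathbb B\subseteq\bar\theta\oplus\eta\mathbb B\iff\|\bar\theta'-\bar\theta\|_{\mathbb B}\le\eta-\eta'.\tag{2}$$

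In [1], nestedness is a sufficient condition for recursive feasibility. The following proposition shows that it can also be necessary. It also shows that the data sequences in the lower bounds of Theorems 2 and 3 are generated by a plant.

**Proposition 1.** *Let $\mathbb B$ be a polytope and $\mathcal F$ a finite family of nonempty polytopes in $\mathbb B$. There exist a linear system and a robust MPC scheme, using copies $S_t$ of $\mathbb B$, with the following properties.*

*(a) Every data sequence with $\Theta_t\in\mathcal F$ for $t\geq1$ occurs as the sequence of non-falsified sets. The measurements up to time $t$ are determined by $\Theta_0,\dots,\Theta_t$ and the inputs.*

*(b) If the scheme is feasible at time $t$, then it is feasible at time $t+1$ if and only if $S_{t+1}\subseteq S_t$.*

*Proof.* Let $A\theta\le\mathbf 1$ be the facet description of $\mathbb B$. Let $h_K(H)$ be the vector of row-wise maxima of $H\theta$ over $K$. Choose $H$ such that $K=\{\theta\mid H\theta\le h_K(H)\}$ for all $K\in\mathcal F$. Let $R$ bound the oscillation on $\mathbb B$ of every row of $A$ and $H$. Consider
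$$\xi_{t+1}=u_t,\qquad\zeta_{t+1}=A\theta^*-\xi_t+d_t,\qquad o_{t+1}=H\theta^*+d'_t,$$
with all disturbance entries in $[0,R]$.

For $\theta^*\in\bigcap_t\Theta_t$, the disturbances $d_t=\mathbf 1-A\theta^*$ and $d_t'=h_{\Theta_{t+1}}(H)-H\theta^*$ are admissible. With them, $\zeta_{t+1}=\mathbf 1-\xi_t$ falsifies no point of $\mathbb B$, and $o_{t+1}=h_{\Theta_{t+1}}(H)$ leaves exactly $\Theta_{t+1}$. This proves (a).

Let the controller minimize $\mathbf 1^\top u_t$ subject to $\zeta_{t+1},\zeta_{t+2}\le0$ for all parameters in $S_t$ and all disturbances. These constraints read $\xi_t,u_t\ge h_{S_t}(A)+R\mathbf 1$, so $\xi_{t+1}=h_{S_t}(A)+R\mathbf 1$. Feasibility at time $t+1$ is therefore equivalent to $h_{S_{t+1}}(A)\le h_{S_t}(A)$, that is, to $S_{t+1}\subseteq S_t$. ∎

## III. The price of nestedness – theoretical analysis

Section III-A classifies the lossless shapes. Section III-B gives an update for every shape. Sections III-C and III-D prove the lower bounds, and Section III-E returns to RAMPC.

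### A. Lossless shapes

Let $Q_j=\{z\in\mathbb R^{p_j}\mid A_jz\le\mathbf 1\}$, $j=1,2$, be polytopes in facet description. For a point ($p_j=0$), we use the single inequality $0\le1$. Their *join* is
$$Q_1*Q_2:=\{(z_1,z_2,\tau)\mid A_1z_1\le\tau\mathbf 1,\ A_2z_2\le(1-\tau)\mathbf 1\}.\tag{3}$$
It is the convex hull of $Q_1$ and $Q_2$ placed in skew affine subspaces. We call a polytope *series-parallel* if it is obtained from points by finitely many products and joins, up to affine isomorphisms.

**Theorem 1.** *For a shape $\mathbb B$, the following are equivalent:*

*(a) $\pi(\mathbb B)=1$;*

*(b) some nested estimator satisfies $\eta_t=r(\Theta_t)$ for all data sequences and all $t$;*

*(c) $\mathbb B$ is a series-parallel polytope.*

*The only centrally symmetric shapes with these properties are the parallelotopes.*

For $p=2$, the lossless shapes are the triangle and the parallelogram. For $p=3$, they are the affine images of the tetrahedron, the triangular prism, the cube and the square pyramid.

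The proof uses two known facts about Crapo's invariant $\beta(\mathcal M)$, a nonnegative integer attached to a matroid $\mathcal M$.

- **(F1)** [15] Let $\ell_1,\dots,\ell_m$ be nonconstant affine functions on $\mathbb R^p$ with distinct zero sets, whose gradients span $\mathbb R^p$. Let $\mathcal M$ be the matroid of linear dependencies among the $\ell_i$ and the constant function $e\equiv1$. Then the hyperplanes $\{\ell_i=0\}$ cut out exactly $\beta(\mathcal M)$ bounded regions.
- **(F2)** [16] If $e$ is neither a loop nor a coloop, then $\beta(\mathcal M)=\beta(\mathcal M\setminus e)+\beta(\mathcal M/e)$. A matroid with at least two elements and $\beta=0$ is disconnected. For a family of vectors, this means that it splits into two nonempty groups whose spans meet only in $0$.

*Proof of Theorem 1.* Every copy with radius less than one has the form
$$\mathbb B_{a,\epsilon}:=\epsilon a\oplus(1-\epsilon)\mathbb B,\qquad a\in\mathbb R^p,\quad\epsilon\in(0,1].$$
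By (2), it lies in $\mathbb B$ if and only if $a\in\mathbb B$. If $\mathbb B=\{\theta\mid\ell_i(\theta)\ge0,\ i=1,\dots,m\}$ is a polytope with one affine function per facet, then
$$\mathbb B_{a,\epsilon}=\{\theta\mid\ell_i(\theta)\ge\epsilon\,\ell_i(a)\ \ \forall i\},\qquad 0<\epsilon<1.\tag{4}$$
The proof passes through the following *clipping property*:
$$\forall a\in\mathbb R^p\ \ \exists a'\in\mathbb B:\qquad\ell_i(a')\le\ell_i(a)_+\quad\forall i.\tag{5}$$

**Part I.** (c) implies (5). We use induction on the construction. A point satisfies (5) trivially. In a product, we clip the two components separately.

For the join (3), take any $(z_1,z_2,\tau)$ and let $\tau'$ be the projection of $\tau$ onto $[0,1]$. Put $(\tau_1,\tau_2)=(\tau,1-\tau)$ and $(\tau'_1,\tau'_2)=(\tau',1-\tau')$. Then $0\le\tau_j'\le(\tau_j)_+$.

If $\tau_j\le0$, set $z_j'=0$, which makes all slacks in block $j$ zero. Otherwise, let $a_j'\in Q_j$ be the clipped point for $z_j/\tau_j$ and set $z_j'=\tau_j'a_j'$. Then, componentwise,
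$$0\le\tau_j'\mathbf 1-A_jz_j'=\tau_j'(\mathbf 1-A_ja_j')\le(\tau_j\mathbf 1-A_jz_j)_+.$$
Thus $(z_1',z_2',\tau')$ satisfies (5).

**Part II.** (5) implies (b). Start with $S_0=\mathbb B$. If $r(\Theta_t)=r(\Theta_{t-1})$, keep the previous set. If $r(\Theta_t)=0$, take $S_t=\Theta_t$.

Otherwise, translate and rescale so that $S_{t-1}=\mathbb B$. Let $\mathbb B_{a,\epsilon}$ be a smallest copy containing $\Theta_t$. On $\Theta_t$, we have $\ell_i\ge\epsilon\,\ell_i(a)_+\ge\epsilon\,\ell_i(a')$. Hence $\Theta_t\subseteq\mathbb B_{a',\epsilon}\subseteq\mathbb B$, and we take $S_t=\mathbb B_{a',\epsilon}$.

Clearly, (b) implies (a).

**Part III.** (a) implies that $\mathbb B$ is a polytope satisfying (5). Let $K\subseteq\mathbb B$ be nonempty, compact and convex. Apply estimators with factors $C\downarrow1$ to $\Theta_1=K$. By (2), $S_0\to\mathbb B$. A subsequence of the sets $S_1$ therefore converges to a copy of radius $r(K)$ that lies between $K$ and $\mathbb B$. For $a'\in\mathbb B$, the sets $\mathbb B_{a',\epsilon}$ grow as $\epsilon$ decreases. So, for $0<\epsilon<1$,
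$$r(K)\le1-\epsilon\ \Longrightarrow\ K\subseteq\mathbb B_{a',\epsilon}\text{ for some }a'\in\mathbb B.\tag{6}$$

Suppose that $v\ne v'$ are extreme points of $\mathbb B$ with $\|v'-v\|_{\mathbb B}<1$. Then (6) applies to the segment $K=[v,v']$. An extreme point of $\mathbb B$ that lies in $\mathbb B_{a',\epsilon}$ must equal $a'$. This gives $v=a'=v'$, a contradiction. The extreme points are thus uniformly separated, hence finite in number, and $\mathbb B$ is a polytope.

Now fix $a\in\mathbb R^p$ and consider
$$K_\epsilon:=\mathbb B\cap\mathbb B_{a,\epsilon}=\{\theta\mid\ell_i(\theta)\ge\epsilon\,\ell_i(a)_+\ \ \forall i\}.$$
At a relative interior point of facet $i$, all $\ell_j$ with $j\ne i$ are positive. For small $\epsilon$, moving this point by $O(\epsilon)$ gives a point of $K_\epsilon$ with $\ell_i=\epsilon\,\ell_i(a)_+$. Choose $\epsilon$ small enough for all $i$. By (6), $K_\epsilon\subseteq\mathbb B_{a',\epsilon}$ with $a'\in\mathbb B$. Evaluating (4) at the constructed points yields (5).

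**Part IV.** (5) implies (c). Suppose that $a$ is the unique solution of the equations $\ell_i=0$, $i\in I$. By (5), $a'$ solves the same equations, so $a=a'\in\mathbb B$. Hence:

(V) Every point that is the unique solution of some facet equations belongs to the polytope.

Every face $F$ inherits (V). Indeed, the affine hull of $F$ is defined by facet equations of $\mathbb B$, and each facet of $F$ by one more such equation. By induction on the dimension, it suffices to write $\mathbb B$, for $p\geq1$, as a product or join of polytopes that are isomorphic to proper faces.

By (V), all vertices of a bounded region of the arrangement $\{\ell_i=0\}$ lie in $\mathbb B$. The interior of $\mathbb B$ is thus the only bounded region, and (F1) gives $\beta(\mathcal M)=1$.

Since $\mathbb B$ is bounded, there are weights $w_i>0$ with $\sum_iw_i\ell_i\equiv1$. So $e$ is neither a loop nor a coloop. By (F2) and $m\ge2$, one of the matroids $\mathcal M/e$ and $\mathcal M\setminus e$ is disconnected.

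If $\mathcal M/e$ is disconnected, the gradients of the $\ell_i$ form two groups that span complementary nonzero subspaces. In suitable coordinates, $\mathbb B=Q_1\times Q_2$, and both factors are isomorphic to proper faces.

If $\mathcal M\setminus e$ is disconnected, extend the $\ell_i$ to linear functions on $\mathbb R^{p+1}$ by $\hat\ell_i(\theta,1)=\ell_i(\theta)$. These span the dual space, and $\sum_iw_i\hat\ell_i$ is the last coordinate. Hence $\{\hat\ell_i\ge0\ \forall i\}$ is the cone over $\mathbb B\times\{1\}$. The splitting of the $\hat\ell_i$ writes this cone as the direct sum of two nonzero cones in complementary subspaces. Their sections at height one are proper faces of $\mathbb B$, and $\mathbb B$ is their join.

**Part V.** Symmetric shapes. The factors of a centrally symmetric product are centrally symmetric. In a centrally symmetric join, the reflection exchanges the faces $\tau=1$ and $\tau=0$. Their direction spaces are then equal. They are also independent, so both are trivial and the join is a segment. By induction, a symmetric series-parallel polytope is a product of segments. ∎

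Parts I and II form an explicit update that needs no further optimization. For the hypercube, it reduces to the final projection in [1, Alg. 1].

### B. Proposed update for arbitrary shapes

The *Minkowski asymmetry* of $\mathbb B$ is the least $\sigma$ such that, after a translation of $\mathbb B$,
$$-\mathbb B\subseteq\sigma\mathbb B.\tag{7}$$
It equals one exactly for centrally symmetric shapes, and it never exceeds $p$ [20]. The following update post-processes any estimator that provides valid, but not necessarily nested, enclosures.

**Assumption 1.** Inclusion (7) holds. At each time $t$, an enclosure $\theta^*\in c_t\oplus\nu_t\mathbb B$ is available, with $c_0=0$ and $1=\nu_0\ge\nu_1\ge\cdots\geq0$.

Monotonicity of the radii is no restriction, since the previous enclosure can be repeated. For $\nu\geq\nu_t$, let $c(\nu)$ be the center of the *first* enclosure whose radius is at most $\nu$. This value is known at time $t$ and never changes afterwards.

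**Algorithm 1** (Logarithmic moving window, with parameter $\lambda>1$). If $\nu_t=0$, return $S_t=\{c_t\}$. Otherwise, return
$$\bar\theta_t=\frac1{\ln\lambda}\int_{\nu_t}^{\lambda\nu_t}c(\nu)\frac{d\nu}\nu,\qquad\eta_t=\frac1{\ln\lambda}\int_0^{\nu_t}\big(\min\{\lambda\nu,1\}+\sigma\nu\big)\frac{d\nu}\nu.$$

Since $c(\cdot)$ is piecewise constant, $\bar\theta_t$ is a finite convex combination of past centers.

**Lemma 1.** *Let Assumption 1 hold. Then Algorithm 1 satisfies $\bigcap_{k\le t}(c_k\oplus\nu_k\mathbb B)\subseteq S_t$, $S_{t+1}\subseteq S_t$, and*
$$\eta_t\le\frac{\lambda+\sigma}{\ln\lambda}\,\nu_t,\qquad\eta_0=1+\frac{1+\sigma}{\ln\lambda}.\tag{8}$$

*Proof.* Relations (8) follow by integration. If $\nu_t=0$, then $S_t=\{\theta^*\}$, and the claims at time $t$ follow from $\theta^*\in S_{t-1}$. We may therefore assume positive radii.

Every $\theta$ in the intersection satisfies $\|\theta-c(\nu)\|_{\mathbb B}\le\min\{\nu,1\}$ for $\nu\ge\nu_t$. By convexity of the gauge,
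$$\|\theta-\bar\theta_t\|_{\mathbb B}\le\frac1{\ln\lambda}\int_0^{\lambda\nu_t}\min\{\nu,1\}\frac{d\nu}\nu\le\eta_t.$$

For nestedness, subtracting the two windows gives
$$\bar\theta_{t+1}-\bar\theta_t=\frac1{\ln\lambda}\int_{\nu_{t+1}}^{\nu_t}\big(c(\nu)-c(\lambda\nu)\big)\frac{d\nu}\nu.$$
By (7),
$$\|c(\nu)-c(\lambda\nu)\|_{\mathbb B}\le\|\theta^*-c(\lambda\nu)\|_{\mathbb B}+\sigma\|\theta^*-c(\nu)\|_{\mathbb B}\le\min\{\lambda\nu,1\}+\sigma\nu.$$
Hence $\|\bar\theta_{t+1}-\bar\theta_t\|_{\mathbb B}\le\eta_t-\eta_{t+1}$, and (2) applies. ∎

Optimizing over the window gives the constant
$$b(\sigma):=\min_{\lambda>1}\frac{\lambda+\sigma}{\ln\lambda}.\tag{9}$$
The minimizer solves $\lambda\ln\lambda=\lambda+\sigma$, so it equals $b(\sigma)$. In particular, $b(1)=3.591\ldots$, and $b(\sigma)\sim\sigma/\ln\sigma$ as $\sigma\to\infty$.

### C. Main theorem – the optimal constant

**Theorem 2.** *For every $\sigma\ge1$, the supremum of $\pi(\mathbb B)$ over all dimensions and all shapes of Minkowski asymmetry at most $\sigma$ equals $b(\sigma)$. The supremum is approached by polytopes.*

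This lower bound and the one in Section III-D rest on the following lemma. A random parameter $y$ is revealed gradually, and a martingale $\phi_t$ measures the progress of the center towards it.

**Lemma 2.** *Let $\Omega$ be a finite alphabet, $\omega$ uniform on $\Omega^T$, and $q>1$. Consider vectors $y(\omega)$, $c_k(\omega)$ for $0\le k<T$, and $\phi_t(\omega)$ for $0\le t\le T$. Assume that $c_0=0$, and that $c_k$ and $\phi_k$ depend only on $\omega_{1:k}$. Suppose that, for some $\Lambda>0$ and $\mu\geq0$:*

*(i) $q^k(y-c_k)\in\mathbb B$ for all $\omega$ and $k$;*

*(ii) $\mathbb E[\phi_t\mid\omega_{1:t-1}]=\phi_{t-1}$ for $t\ge1$;*

*(iii) $\phi_t^\top\theta\le\Lambda q^t$ and $-\phi_0^\top\theta\le\mu$ for all $\omega$, $t$ and $\theta\in\mathbb B$.*

*Then*
$$\pi(\mathbb B)\ge\frac{\mathbb E[\phi_T^\top y]}{\mu+\Lambda\,(1+T(q-1))}.$$

*Proof.* For $1\le t\le T$, let $\Theta_t:=\operatorname{conv}\{y(\omega')\mid\omega'_{1:t}=\omega_{1:t}\}$, and keep the set constant afterwards. By (i), this is a data sequence with $r(\Theta_t)\le q^{-t}$ for $t<T$. Moreover, $\Theta_T=\{y\}$. An estimator with factor $C$ thus has $\eta_t\le Cq^{-t}$, $\eta_T=0$ and $\bar\theta_T=y$.

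The center $\bar\theta_{t-1}$ depends only on $\omega_{1:t-1}$. Hence (ii) gives
$$\mathbb E[\phi_T^\top y]=\phi_0^\top\bar\theta_0+\sum_{t=1}^T\mathbb E\big[\phi_t^\top(\bar\theta_t-\bar\theta_{t-1})\big].$$
Since $0\in S_0$, we have $-\bar\theta_0\in\eta_0\mathbb B$. So the first term is at most $C\mu$. By (2) and (iii), for every $\omega$,
$$\begin{aligned}\sum_{t=1}^T\phi_t^\top(\bar\theta_t-\bar\theta_{t-1})&\le\Lambda\sum_{t=1}^Tq^t(\eta_{t-1}-\eta_t)\\&=\Lambda\Big(\eta_0+(q-1)\sum_{t=0}^{T-1}q^t\eta_t\Big)\le C\Lambda\,(1+T(q-1)).\end{aligned}$$
Combining these bounds proves the claim. ∎

*Proof of Theorem 2.* For the upper bound, apply Lemma 1 to smallest enclosures of $\Theta_t$, with $\lambda=b:=b(\sigma)$. It remains to prove the lower bound.

**Part I.** The shape. Fix $q>1$ and integers $m>q$ and $T\geq1$. Let $\Omega=\{1,\dots,m\}$. Use one coordinate for each nonempty word $u$ of length at most $T$, and set $e_\emptyset:=0$. Define
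$$y(\omega):=e_\omega,\qquad c_k(\omega):=e_{\omega_{1:k}},\qquad g_k(\omega):=q^k(e_\omega-e_{\omega_{1:k}}),$$
$$\mathbb B:=\operatorname{conv}\{g_k(\omega),\ -g_k(\omega)/\sigma\mid\omega\in\Omega^T,\ 0\le k<T\}.$$
The vectors $g_k(\omega)$ span the space, so $0$ is an interior point of $\mathbb B$. Inclusion (7) holds for each generator, since $\sigma\geq1$. Condition (i) holds by construction.

**Part II.** The martingale. Let $j(u,\omega)$ be the length of the longest common prefix of $u$ and $\omega$. Define
$$\phi_T(\omega)^\top e_u:=b\,j(u,\omega)\ln q-\sigma\,[u\text{ is not a proper prefix of }\omega].$$
This is consistent with $e_\emptyset=0$. Set $\phi_t:=\mathbb E[\phi_T\mid\omega_{1:t}]$, so that (ii) holds.

Fix $\omega'$ and write $j=j(\omega',\omega)$. Then
$$\phi_T(\omega)^\top g_k(\omega')=\begin{cases}0,&k>j,\\ q^k\big(b\ln q^{\,j-k}-\sigma\big),&k\le j.\end{cases}$$
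By (9), $b\ln z-\sigma\le z$ for all $z\ge1$. The displayed value therefore lies in $[-\sigma q^j,q^j]$. Consequently, $\phi_T(\omega)$ is at most $q^j$ on both $g_k(\omega')$ and $-g_k(\omega')/\sigma$.

Conditionally on $\omega_{1:t}$, the event $j\ge t+i$ has probability at most $m^{-i}$. Thus
$$\mathbb E[q^j\mid\omega_{1:t}]\le q^t\sum_{i\ge0}(q/m)^i.$$
So (iii) holds with $\Lambda=(1-q/m)^{-1}$ and, by (7), with $\mu=\sigma\Lambda$.

**Part III.** The limit. We have $\phi_T^\top y=bT\ln q-\sigma$. Lemma 2 gives
$$\pi(\mathbb B)\ge\Big(1-\frac qm\Big)\frac{bT\ln q-\sigma}{\sigma+1+T(q-1)}.$$
Let $m,T\to\infty$ and then $q\downarrow1$. The right-hand side tends to $b$. ∎

### D. Dependence on the number of parameters

The preceding construction spends one coordinate on every word. We now compress it into a dimension that is almost linear in the resulting price.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $p\ge2$,*
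$$c\,\frac p{\ln^2p}\le\sup_{\mathbb B\subset\mathbb R^p}\pi(\mathbb B)\le b(p)=(1+o(1))\frac p{\ln p}.$$
*The lower bound holds for a polytope.*

*Proof.* The upper bound follows from Theorem 2, since the asymmetry is at most $p$.

For the lower bound, fix an integer $L\ge1$. Put $M=2^L$, $T=2L$ and $q=2$. The letters are pairs
$$\omega_t=(\alpha_t,\gamma_t)\in\Omega:=\{1,\dots,M\}\times\{1,\dots,ML\}.$$

**Part I.** Encoding the prefixes. Since $|\Omega|\le2^{3L}$, there are at most $2^{6L^2}$ words of length less than $T$, including the empty word. Assign to each such word $u$ an independent uniform vector $h_u\in\{\pm D^{-1/2}\}^D$, where $D=67L^2$.

By Hoeffding's inequality, a given pair has inner product above $1/2$ with probability at most $\exp(-D/8)$. Since $2^{12L^2}\exp(-D/8)<1$, we can fix unit vectors with $h_u^\top h_{u'}\le1/2$ whenever $u\ne u'$.

In $\mathbb R^{M(D+1)}$, define
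$$a_j(\omega):=e_{\alpha_j}\otimes(h_{\omega_{1:j-1}},1),\qquad a_i^*(\omega):=(Me_{\alpha_i}-\mathbf 1)\otimes(2h_{\omega_{1:i-1}},-1).$$
Their inner product is
$$a_i^*(\omega)^\top a_j(\omega')=\big(M[\alpha_i=\alpha_j']-1\big)\big(2h_{\omega_{1:i-1}}^\top h_{\omega'_{1:j-1}}-1\big).\tag{10}$$
If the two prefixes differ, the second factor lies in $[-3,0]$ and the first is at least $-1$. If they agree, then $i=j$ and the second factor is one. Hence
$$a_i^*(\omega)^\top a_j(\omega')\le3+M\,[\,i=j,\ \omega_{1:i-1}=\omega'_{1:i-1}].\tag{11}$$

**Part II.** The construction. In $\mathbb R^{M(D+1)}\times\mathbb R^{ML}$, set $c_0=0$ and
$$y:=\Big(\sum_{j=1}^T2^{-j}a_j,\ 0\Big),\qquad c_k:=\Big(\sum_{j=1}^k2^{-j}a_j,\ 2^{-k}e_{\gamma_k}\Big),\quad1\le k<T,$$
$$\phi_t:=\Big(\sum_{L<i\le t}2^ia_i^*,\ \sum_{1\le i\le t}2^i(MLe_{\gamma_i}-\mathbf 1)\Big).$$
Then $\phi_0=0$. Each increment of $\phi_t$ has conditional mean zero, so (ii) holds.

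**Part III.** The key inequality. We claim that, for all $\omega,\omega',t,k$,
$$\phi_t(\omega)^\top\big(y(\omega')-c_k(\omega')\big)\le8\cdot2^{t-k}.\tag{12}$$
Let $J$ be the number of indices $i$ with $\max\{L,k\}<i\le t$ and $\omega_{1:i-1}=\omega'_{1:i-1}$. Then $J\le(t-L)_+\le L$. By (11), the first block contributes at most
$$3\sum_{1\le i\le t}2^i\sum_{j>k}2^{-j}+MJ\le6\cdot2^{t-k}+MJ.$$

For $k=0$, the second block contributes nothing. Moreover, $MJ\le2^L(t-L)_+\le2^t$. This proves (12) for $k=0$.

For $k\ge1$, the second block contributes
$$\sum_{1\le i\le t}2^{i-k}\big(1-ML[\gamma_i=\gamma_k']\big)\le2\cdot2^{t-k}-ML\,[\,k\le t,\ \gamma_k=\gamma_k'].$$
If $J>0$, then $k<t$ and $\omega_k=\omega_k'$. In that case, the term $-ML$ is present and offsets $MJ$. This proves (12) for $k\ge1$.

**Part IV.** Conclusion. For $i\ne j$, consider (10) with $\omega'=\omega$, and condition on the letters before position $\max\{i,j\}$. The second factor is then fixed, and the first has mean zero. For $i=j$, expression (10) equals $M-1$. Therefore
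$$\mathbb E[\phi_T^\top y]=L(M-1).$$

The construction uses $M(D+1+L)\le69\cdot2^LL^2$ coordinates. For $p\ge69\cdot2^LL^2$, pad all vectors with zeros. Let $\mathbb B\subset\mathbb R^p$ be the convex hull of all points $2^k(y-c_k)$ and a small cube centered at the origin. Then (i) holds. By (12), condition (iii) holds with $\Lambda=8$ and $\mu=0$ once the cube is small enough. Lemma 2 gives
$$\pi(\mathbb B)\ge\frac{L(M-1)}{8(1+2L)}\ge\frac M{48}.$$

For $p\ge138$, the largest admissible $L$ satisfies $M>p/(138\log_2^2p)$. The finitely many smaller dimensions are covered by $\pi\ge1$ after decreasing $c$. ∎

### E. Application to nonlinear RAMPC

Consider the scheme of [1] with a quadratic incremental Lyapunov function $V_\delta(x,z)=\|x-z\|_P$ and tube feedback $\kappa$. Let $\bar d:=\max_{d\in\mathbb D}\|d\|_P$. For parameter sets $\eta\mathbb B$, use the uncertainty bound and Lipschitz constant
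$$\tilde w_\eta(z,v):=\eta\max_{\theta\in\mathbb B}\|G(z,v)\theta\|_P+\bar d,\qquad L_\eta:=\eta L_{\mathbb B}.\tag{13}$$
Here $L_{\mathbb B}$ is computed offline such that
$$\|(G(x,\kappa(x,z,v))-G(z,v))\theta\|_P\le L_{\mathbb B}\|x-z\|_P$$
for all $\theta\in\mathbb B$ and all $(x,z,v)$ in the domain of [1, Ass. 5].

**Corollary 1.** *Let Assumption 1 hold, and use Algorithm 1 with $\lambda=b(\sigma)$. Suppose that the conditions on the model, incremental stabilizability and terminal ingredients in [1, Ass. 3, 5, 7] hold for (13) and the enlarged initial set $S_0$. If the RAMPC problem of [1] is initially feasible, then it is recursively feasible, the closed loop satisfies the constraints, and $\eta_t\le b(\sigma)\nu_t$ for all $t$.*

*Proof.* By [1, Thm. 2], recursive feasibility and constraint satisfaction follow from initial feasibility and [1, Ass. 3–7]. Lemma 1 gives [1, Ass. 4] and the bound on $\eta_t$.

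It remains to verify [1, Ass. 6] for the sets $\eta\mathbb B$, as done for hypercubes in [1, Prop. 3, 4]. By the triangle inequality, $\tilde w_\eta$ bounds the model mismatch and has Lipschitz constant $L_\eta$. Likewise, a parameter change in $\Delta\eta\,\mathbb B$ raises the contraction rate by at most $L_{\Delta\eta}$. The two superadditivity conditions hold because $\tilde w_\eta-\bar d$ and $L_\eta$ are nonnegative and linear in $\eta$. ∎

### F. Extensions and open issues

**Remark 1** (Fixed memory). Round each positive $\nu_t$ up to the grid $\{\lambda^{-j/W}\}_{j\geq0}$, for an integer $W\ge1$. Then $c(\cdot)$ is constant on each grid cell, and $\bar\theta_t$ is the arithmetic mean of $W$ stored centers. The factor in (8) grows by at most $\lambda^{1/W}$. For any symmetric shape, $W=12$ and $\lambda=b(1)$ give a factor below $4$.

**Remark 2** (Initial enlargement). For symmetric shapes and $\lambda=b(1)$, the initial radius is $\eta_0\approx2.56$. The offline design must be valid on this larger set. By (8), a longer window brings $\eta_0$ arbitrarily close to one, at the cost of a larger factor that is still independent of $p$.

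**Remark 3** (Open issues). The bounds in Theorem 3 differ by a factor of order $\ln p$, and we have not closed this gap. Theorems 2 and 3 concern the worst shape in a class, so a particular shape can have a smaller price. Shapes that change online are not covered.

## IV. Example

Let $\mathbb B=\{\theta\mid\|\theta\|_1\le1\}$ with $p\ge5$. For this shape, (13) needs $p$ constraints per prediction step. The vertex formulation for hypercubes in [1] needs $2^{p-1}$.

Suppose that the data leave the set
$$\Theta_1=\operatorname{conv}\{v_1,\dots,v_p\},\qquad v_j:=\frac{\mathbf 1-e_j}{p-1}.$$
Each $v_j$ has distance $1/(p-1)$ from $\mathbf 1/(p-1)$, and distinct $v_j$ have distance $2/(p-1)$ from each other. Hence $r(\Theta_1)=1/(p-1)$.

Nevertheless, no nested estimator that starts from $S_0=\mathbb B$ can shrink at all. Indeed, suppose that $\Theta_1\subseteq\mathbb B_{a,\epsilon}$ with $a\in\mathbb B$ and $\epsilon>0$. Then $a$ lies in every face of $\mathbb B$ that contains some $v_j$. But the faces $\operatorname{conv}\{e_i\mid i\ne j\}$, $j=1,\dots,p$, have no common point.

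Hypercubes avoid this problem, but they fit $\Theta_1$ poorly: the smallest one is $[0,1/(p-1)]^p$. Algorithm 1 with $\lambda=b(1)$ gives $\eta_1=b(1)/(p-1)$.

The table lists the resulting bound on $|G(\theta^*-\bar\theta_1)|$ for a regressor row $G$ with entries $\pm1$. All values follow from the formulas above.

| Parameter set | Formula | $p=11$ | $p=21$ | $p=101$ |
|---|---|---|---|---|
| Smallest copy of $\mathbb B$, not nested | $1/(p-1)$ | 0.100 | 0.050 | 0.010 |
| Any nested update with $S_0=\mathbb B$ | $1$ | 1 | 1 | 1 |
| Nested hypercube | $p/(2p-2)$ | 0.550 | 0.525 | 0.505 |
| Algorithm 1 | $b(1)/(p-1)$ | 0.359 | 0.180 | 0.036 |

## V. Conclusion

We have studied how the cost of nested parameter sets depends on their shape. Nestedness is free exactly for series-parallel polytopes. For symmetric shapes, it costs at most the factor $3.591\ldots$, which is optimal over this class. The optimal constant is also determined for every bound on the asymmetry. For general shapes, the cost can be almost linear in the number of parameters, and its exact logarithmic order remains open.
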